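\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title[Order statistics of adaptive allocations]{A sharp criterion for the equivalence of ensembles for order statistics of adaptive allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $k$ balls be placed one at a time into $n$ boxes. Each ball inspects a fixed number of random boxes and selects one using only the relative order of their counts. Among all such rules other than uniform allocation, we characterize those whose largest and smallest counts merge, uniformly in $k\geq n$, with those of an independent sample from the mean-field law. If $f(u)$ is the probability that a ball goes to the fullest fraction $u$ of the boxes, the criterion is that $f(u)<u$ on $(0,1)$ and $f'(0)<1<f'(1)$. When it holds, the $o(n)$ largest and $o(n)$ smallest counts merge jointly in total variation. When it fails only because $f'(0)=1$, and $k$ is large enough in terms of $n$, the maximum exceeds the mean by a power of $n$ and has an explicit limit law outside the three classical types. For one rule with three choices, this is the square of the Kolmogorov law.
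\end{abstract}

\maketitle

\section{Introduction}

\subsection{Discrete maxima and adaptive allocations}
The largest of $n$ independent and identically distributed (i.i.d.) integer variables often has no limit law. Anderson \cite{A} showed that its behavior is governed by the limit $\gamma$ of the ratio of consecutive tail probabilities. The maximum clusters on two values if $\gamma=0$, follows an oscillating discrete Gumbel law if $0<\gamma<1$, and spreads out if $\gamma=1$.

Ottolini \cite{O} carried this picture over to multinomial allocations and their Dirichlet mixtures, with $k/n$ fixed. These models are i.i.d.\ variables conditioned on their sum, and the local central limit theorem shows that the top order statistics do not feel the conditioning (see also \cite[Section 19]{J}). This is the equivalence of ensembles for order statistics.

The aim here is to find out how far this principle extends when the balls react to the current counts. The conditional representation is then lost. Moreover, for $k\gg n$ it is the dependence that keeps the counts together. If each ball goes to the emptiest of $d\geq 2$ random boxes, the maximum is $k/n+\ln\ln n/\ln d+O(1)$, by Azar, Broder, Karlin and Upfal \cite{ABKU} for $k=n$, and by Berenbrink, Czumaj, Steger and V\"ocking \cite{BCSV} for larger $k$. If a second choice is available only with probability $\beta\in(0,1)$, the excess over $k/n$ for large $k$ has order $\beta^{-1}\ln n$, by Peres, Talwar and Wieder \cite{PTW}. Los and Sauerwald \cite{LS} give logarithmic upper bounds for a wide class of rules. These results locate the maximum up to an additive or multiplicative constant.

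Finer results are known in related models. Luczak and McDiarmid \cite{LM} prove two-point concentration for $d$ choices when balls also die and the density is fixed. Kolliopoulos, Larsson and Zhang \cite{KLZ1,KLZ2} compare a fixed number of top particles of mean-field diffusions with independent ones, at a fixed time. Estimates that are uniform in time, such as those of \cite{CH} for finite state spaces, concern the empirical measure and do not see the extremes.

\subsection{Comparison rules and their independent counterparts}
A \emph{comparison rule} is a probability vector $(\pi_1,\dots,\pi_d)$. Each ball samples $d$ boxes uniformly with replacement, lists them from fullest to emptiest, and goes to the $l$-th with probability $\pi_l$. If all $n$ boxes are ranked from fullest to emptiest, the ranks $I$ that receive the successive balls are i.i.d., with
\begin{equation}\label{rank}
\PP(I\leq i)=f(i/n),\qquad f(u):=\sum_{l=1}^d\pi_l\,\PP(\mathrm{Bin}(d,u)\geq l).
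\end{equation}
The way ties are broken does not affect the order statistics. The polynomial $f$ satisfies $f(0)=0$, $f(1)=1$ and $f'>0$ on $(0,1)$. It need not be convex. The multinomial model is the case $f(u)=u$.

Let $Y_{(1)}\leq\dots\leq Y_{(n)}$ be the counts after $k$ balls, starting from empty boxes, and put $\lambda=k/n$. For fixed $\lambda$ and $n\to\infty$, the fraction of boxes with at least $j$ balls tends to $s_j(\lambda)$, where (see \cite{M} for the method)
\begin{equation}\label{ode}
s_j'(t)=f(s_{j-1}(t))-f(s_j(t)),\qquad s_j(0)=\mathbf 1\{j\leq 0\},\qquad j\in\mathbb Z.
\end{equation}
The independent counterpart of the allocation is therefore an i.i.d.\ sample $X_1,\dots,X_n$ with $\PP(X_1\geq j)=s_j(\lambda)$. For $f(u)=u$ it is Poisson.

Call the rule \emph{stable} if
\begin{equation}\label{stable}
f(u)<u\quad\text{for }0<u<1,\qquad f'(0)<1<f'(1).
\end{equation}
The main result is the following. Throughout, the rule is fixed and $n\to\infty$.

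\begin{theorem}\label{main}
For a comparison rule with $f(u)\not\equiv u$, the following are equivalent.
\begin{itemize}
\item[(a)] The rule is stable.
\item[(b)] Both $\sup_{k\geq n}\dtv(Y_{(n)},X_{(n)})$ and $\sup_{k\geq n}\dtv(Y_{(1)},X_{(1)})$ tend to zero.
\item[(c)] For every sequence $K=o(n)$,
\[
\sup_{k\geq n}\dtv\Big((Y_{(i)},Y_{(n+1-i)})_{i\leq K},\ (X_{(i)},X_{(n+1-i)})_{i\leq K}\Big)\rightarrow 0 .
\]
\end{itemize}
\end{theorem}

Sufficiency comes from a bound on the whole histogram outside a window around the mean. Write $N_j(Y)$ for the number of boxes with exactly $j$ balls, and define $N_j(X)$ in the same way.

\begin{theorem}\label{quant}
For a stable rule there are $c,C>0$ such that, for all $k\geq n\geq1$ and $R\geq 0$,
\[
\dtv\Big((N_j(Y))_{|j-\lambda|>R},\ (N_j(X))_{|j-\lambda|>R}\Big)\leq C\big(e^{-cR}+n^{-1/2}\big).
\]
\end{theorem}

The next result is the analogue of Anderson's trichotomy. The regime is selected by $f'(0)$, the rate at which the fullest box is fed.

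\begin{theorem}\label{three}
Consider a comparison rule with $f(u)<u$ on $(0,1)$ and $f'(1)>1$.
\begin{itemize}
\item[(i)] Suppose $f'(0)=0$. Let $m_n$ be the largest $j$ with $s_j(\lambda)\geq n^{-2/3}$, and let $p_n=\exp(-ns_{m_n+1}(\lambda))$. Uniformly in $k\geq n$,
\[
\PP(Y_{(n)}=m_n)=p_n+o(1),\qquad \PP(Y_{(n)}=m_n+1)=1-p_n+o(1).
\]
\item[(ii)] Suppose $0<f'(0)<1$, and let $\gamma\in(0,1)$ solve $\ln(1/\gamma)=f'(0)(1/\gamma-1)$. There is a constant $A_f>0$ such that, if $k/(n\ln n)\to\infty$,
\[
\sup_{j\in\mathbb Z}\big|\PP(Y_{(n)}<j)-\exp(-A_f\,n\gamma^{j-\lambda})\big|\rightarrow0 .
\]
\item[(iii)] Suppose $f'(0)=1$, so that $u-f(u)\sim au^{1+\kappa}$ as $u\to0$, for some $a>0$ and some integer $\kappa\geq1$. If $k/n^{1+2\kappa}\to\infty$, then
\[
\Big(\frac{Y_{(n+1-i)}-\lambda}{n^{\kappa}}\Big)_{i\geq1}\Longrightarrow\Big(\frac1{2a}\sum_{l\geq i}\frac{E_l}{l^{1+\kappa}}\Big)_{i\geq1}
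\]
in the sense of finite-dimensional distributions, where the $E_l$ are i.i.d.\ standard exponential variables.
\end{itemize}
\end{theorem}

\begin{remark}
In (iii) the limit of the maximum is positive and unbounded, with an exponential tail. It is therefore not of Gumbel, Fr\'echet or Weibull type.
\end{remark}

\begin{remark}
Theorem \ref{main} also determines the ties. For a stable rule and fixed $i$, exactly $i$ boxes attain the maximum with probability
\[
\sum_j\binom ni\big(s_j(\lambda)-s_{j+1}(\lambda)\big)^i\big(1-s_j(\lambda)\big)^{n-i}+o(1),
\]
uniformly in $k\geq n$.
\end{remark}

The system \eqref{ode} is the upwind discretization of $\partial_ts+\partial_xf(s)=0$, and \eqref{stable} is the strict form of the Oleinik and Lax conditions for the shock from $1$ to $0$. Travelling waves for rank-based jump systems are studied in \cite{GMP,St}. The proofs below borrow the hyperbolic cosine potential of \cite{PTW,LS}, the majorization coupling of \cite{ABKU}, Harris' theorem in the form of \cite{HM}, and the stationary law of rank-based Brownian motions \cite{PP}.

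Section \ref{ind} treats the independent model. Section \ref{dep} proves everything concerning stable rules. Section \ref{crit} proves the necessity of \eqref{stable} and Theorem \ref{three}(iii).

\section{The independent case}\label{ind}

Constants $c,C>0$ may change from line to line and never depend on $n$ or $k$. Put
\[
\delta(u)=u-f(u),\qquad L=\max_{[0,1]} f',\qquad f[u,v]=\int_0^1f'(zu+(1-z)v)\,dz .
\]
A \emph{profile} is a sequence $S_j=\PP(Z\geq j)$, $j\in\mathbb Z$, where $Z$ is an integer variable that is bounded below and has all exponential moments. Its mean is $\EE Z$. The empirical profile of the counts after $k$ balls is denoted by $S(k)$.

The triangular system \eqref{ode} can be started from any profile. Its solution $\sigma(t)$ is the profile of a particle that jumps from $y$ to $y+1$ at rate $f[\sigma_y,\sigma_{y+1}]\leq L$. Each $\sigma_j$ is nondecreasing, and the mean grows at unit speed. In particular $X_1$ has the law of $X(\lambda)$, where $X(0)=0$ and $X$ has jump rates
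\[
r_y(t)=f[s_y(t),s_{y+1}(t)].
\]
Let $V_j(t)=\sum_{i>j}s_i(t)=\EE(X(t)-j)_+$, and let $\varphi_j(x)=s_j(j-x)$ for $x\leq j$. Since $V_j'=f(s_j)$,
\begin{equation}\label{defect}
\int_{x-1}^xf(\varphi_j(z))\,dz-\varphi_j(x)=V_j(j-x+1)-V_{j-1}(j-x).
\end{equation}

From now until the end of Section \ref{dep}, the rule is stable. Then $f'>0$ on $(0,1]$. If $\omega\geq1$ is the order of the zero of $f$ at the origin, then on $[0,1]$, for some $b>0$,
\begin{equation}\label{basic}
\begin{gathered}
\delta(u)\geq bu(1-u),\qquad c\max(u,v)^{\omega-1}\leq f[u,v]\leq C\max(u,v)^{\omega-1},\\
|f''(u)|\leq Cu^{(\omega-2)_+},\qquad f''\geq -Cf'.
\end{gathered}
\end{equation}
The last bound uses that $f''\geq0$ near the origin when $\omega\geq2$.

\subsection{Tail bounds}
For a profile $S$, let $\Gamma_\beta(S)=\EE\cosh(\beta(Z-\EE Z))$. The following is a version of the drift theorem of \cite{PTW,LS}.

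\begin{lemma}\label{drift}
There is $\beta_0>0$ such that, for each $0<\beta\leq\beta_0$, every solution of \eqref{ode} started from a profile satisfies
\[
\Gamma_\beta(\sigma(v))\leq e^{-c(v-t)}\Gamma_\beta(\sigma(t))+C\qquad(v\geq t).
\]
Moreover $\EE\Gamma_\beta(S(k))\leq C$ for all $n$ and $k$.
\end{lemma}

\begin{proof}
Let $U,U'$ be i.i.d.\ with mean zero, and let $g(x)=\sinh(\beta x)$. We first show that
\begin{equation}\label{gini}
\EE|g(U)|\leq3\,\EE|g(U)-g(U')|.
\end{equation}
Let $m$ be a median of $U$, so that $\EE|g(U)-g(m)|\leq\EE|g(U)-g(U')|$. The case $m=0$ is immediate, and by symmetry we may take $m>0$. As $g$ is odd and convex on $[0,\infty)$, one has $g(m)-g(y)\geq(m-y)g(m)/(2m)$ for $y\leq m$. Since $\EE(m-U)_+\geq m$, this gives $g(m)\leq2\EE|g(U)-g(m)|$, and \eqref{gini} follows.

Suppose $\sigma$ has mean $t$, and let $U=Z-t$. Taylor's formula and summation by parts give
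\[
\frac{d}{dt}\Gamma_\beta\leq-\beta\sum_j\delta(\sigma_j)\big(g(j-t)-g(j-1-t)\big)+C\beta^2\Gamma_\beta ,
\]
with $C$ independent of $\beta\leq1$. By \eqref{basic} and \eqref{gini}, the sum is at least
\[
\tfrac b2\,\EE|g(U)-g(U')|\geq\tfrac b6(\Gamma_\beta-1).
\]
So $\Gamma_\beta'\leq-c\Gamma_\beta+C$ for small $\beta$.

In the allocation, one ball changes each centered count by an amount of size at most $1$ and second moment at most $C/n$. The same computation bounds the expected increment of $\Gamma_\beta$ by $(-c\Gamma_\beta+C)/n$.
\end{proof}

In particular $X(t)-t$ has exponential tails, uniformly in $t$.

\begin{lemma}\label{lower}
For every $R$ there is $c_R>0$ such that, for $t\geq1$,
\[
s_j(t)\geq c_R\quad\text{if }j\leq t+R,\qquad \PP(X(t)\leq j)\geq c_R\quad\text{if }j\geq\max(0,t-R).
\]
\end{lemma}

\begin{proof}
Since $s_{i+1}'\geq f(s_i)-s_{i+1}$, one has $s_{i+1}(v+h)\geq he^{-h}f(s_i(v))$. There is $i\geq t-C$ with $s_i(t-1)\geq1/2$. A bounded number of iterations, with steps $h$ adding up to $1$, gives the first bound.

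For the second we may assume $j\leq t$. If $C$ is large and $v=(j-C)_+$, then $\PP(X(v)\leq j)\geq1/2$. With probability at least $e^{-L(R+C)}$ there is no jump during $[v,t]$.
\end{proof}

\subsection{Dependence on the starting point}
Put $\|w\|_{t,\beta}=\sum_je^{\beta|j-t|}|w_j|$.

\begin{lemma}\label{harris}
After decreasing $\beta_0$, the following holds for $0<\beta\leq\beta_0$ and $A>0$. Let $\sigma(v)$ be a continuous family of profiles, corresponding to variables $Z_v$ with $\EE|Z_v-v|\leq A$. Let $K_{u,t}$ be the transition kernel of the walk that jumps from $j$ to $j+1$ at rate $a_j(v)=f[s_j(v),\sigma_j(v)]$. If $\sum_jw_j=0$, then
\[
\|wK_{u,t}\|_{t,\beta}\leq Ce^{-c(t-u)}\|w\|_{u,\beta}\qquad(0\leq u\leq t),
\]
where $c$ and $C$ depend only on $f$, $\beta$ and $A$.
\end{lemma}

\begin{proof}
We use the following form of Harris' theorem \cite{HM}. Suppose a kernel $K$ and a function $V\geq0$ satisfy $KV\leq\theta V+B$ with $\theta<1$. Suppose also that $K(x,\cdot)\geq\eta\nu$ whenever $V(x)\leq B'$, where $\eta>0$, $\nu$ is a probability measure and $B'>2B/(1-\theta)$. Then $K$ contracts signed measures of mass zero by a factor $\theta'<1$ in the norm $\sum(1+\epsilon V)|w|$. Here $\theta'$ and $\epsilon>0$ depend only on $\theta,B,B',\eta$.

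Let $c_f=\frac12\min(1-f'(0),f'(1)-1)$. For some $R=R(A)$, one has $a_j(v)\leq1-c_f$ if $j\geq v+R$, and $a_j(v)\geq1+c_f$ if $j\leq v-R$. The drift of $V=\cosh(\beta(j-v))$ along the walk is
\[
(a_j(v)-1)\beta\sinh(\beta(j-v))+O(\beta^2V).
\]
This is at most $-cV+C$, provided $\beta$ is small in terms of $f$ alone.

Let $v\geq1$ and $R'$ be integers. By \eqref{basic} and Lemma \ref{lower}, the rates at the sites $j\leq v+R'$ are bounded below during $[v,v+1]$. All rates are at most $L$. So from any site within $R'$ of $v$ at time $v$, the walk is at $v+R'$ at time $v+1$ with probability bounded below.

The theorem thus applies, with the same constants, to all the kernels $K_{v,v+1}$ written in the moving frame. The two remaining time intervals have length at most $1$ and cost a constant factor.
\end{proof}

Fix $\alpha=\beta_0/3$ and write $\|w\|_t=\|w\|_{t,\alpha}$. For $0<u<\lambda$, put
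\[
P_u(y,j)=\PP(X(\lambda)=j\mid X(u)=y),\qquad \tau=\lambda-u,\qquad \bar\tau=\min(\tau,1).
\]
Lemma \ref{harris} with $\sigma_j=s_{j+1}$ gives
\begin{equation}\label{grad}
\sum_je^{\alpha|j-\lambda|/2}\,|P_u(y+1,j)-P_u(y,j)|\leq Ce^{-c\tau}e^{\alpha|y-u|/2}.
\end{equation}
A pointwise comparison is needed as well.

\begin{lemma}\label{harnack}
For $j>y$, one has $P_u(y+1,j)\leq \dfrac{C(j-y)}{r_y(u)\bar\tau}\,P_u(y,j)$.
\end{lemma}

\begin{proof}
Since $f''\geq-Cf'$ and $0\leq s_i'\leq1$, one has $(\ln r_i)'\geq-C$ for every $i$. Let $m=j-y-1$. A path from $y+1$ to $j$ with jump times $t_1<\dots<t_m$ has density
\[
\prod_{i=1}^mr_{y+i}(t_i)\,\exp\Big(-\int_u^\lambda r_{X(v)}(v)\,dv\Big).
\]
Add a time $t_*\in(u,u+\bar\tau)$, and sort the resulting times as $t_0'<\dots<t_m'$. They define a path from $y$ to $j$. It agrees with the old path after $t_*$, so the exponential loses at most a factor $e^{-L}$.

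With $t_0=u$, one has $t_i'\geq t_i$ for all $i$, and $\sum_i(t_i'-t_i)=t_*-u\leq1$. The new density is therefore at least $c\,r_y(u)$ times the old one. Integrate over $t_*,t_1,\dots,t_m$, and note that sorting is at most $(m+1)$-to-one.
\end{proof}

\subsection{The upper tail}

\begin{lemma}\label{tail}
If $f'(0)=0$, then $s_{j+1}(t)\leq Cs_j(t)^{7/4}$ for $j\geq t$. If $f'(0)>0$, there is a positive nonincreasing function $\varphi$ with
\[
\sup_j|s_j(t)-\varphi(j-t)|\leq Ce^{-ct},\qquad \varphi(x)\sim A_f\gamma^x\quad(x\to\infty),
\]
where $A_f>0$ and $\gamma$ is as in Theorem \ref{three}.
\end{lemma}

\begin{proof}
In the first case $s_{j+1}(t)\leq C\int_0^ts_j(u)^2du$. For $j\geq t$ one has $s_j(u)\leq\min(s_j(t),Ce^{-\alpha(t-u)})$, and the claim follows.

In the second case, note that $\sigma_j(t)=s_{j+1}(t+1)$ solves \eqref{ode} and has mean $t$. The difference $w=\sigma-s$ has sum zero and solves the forward equation
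\begin{equation}\label{forward}
w_j'=a_{j-1}w_{j-1}-a_jw_j,\qquad a_j=f[s_j,\sigma_j].
\end{equation}
By Lemma \ref{harris}, $\|w(t)\|_t\leq Ce^{-ct}$. Hence $\varphi=\lim_j\varphi_j$ exists, with the stated rate, and $\varphi(x)\leq Ce^{-\alpha x}$. The right side of \eqref{defect} equals $\sum_{i\geq j}w_i(j-x)$, which tends to zero. Thus
\begin{equation}\label{wave}
\varphi(x)=\int_{x-1}^xf(\varphi(z))\,dz,\qquad\varphi(-\infty)=1,\qquad\varphi(+\infty)=0 .
\end{equation}
As $f(u)\geq cu$, this gives $\varphi(x)\geq c\varphi(x-\frac12)$. In particular $\varphi>0$.

Let $\psi(x)=\gamma^{-x}\varphi(x)$, and let $U$ have density $f'(0)\gamma^{-z}$ on $[0,1]$. For $x\geq0$, \eqref{wave} reads
\[
\psi(x)=\EE\psi(x-U)+O\Big(e^{-\alpha x}\max_{[x-1,x]}\psi\Big).
\]
Iterate this along a random walk with steps $-U$, started at $x>x_0$, until it lands at a point $\zeta_x\in(x_0-1,x_0]$. The expected number of visits to a unit interval is bounded, so
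\begin{equation}\label{renewal}
\psi(x)=\EE\psi(\zeta_x)+O\Big(e^{-\alpha x_0}\max_{[x_0-1,x]}\psi\Big).
\end{equation}
The maximum and minimum of $\psi$ on $[x_0-1,x_0]$ are comparable, uniformly in $x_0$. For large $x_0$, \eqref{renewal} therefore shows that $\psi$ is bounded above and away from zero on $[x_0,\infty)$.

By the renewal theorem, $\zeta_x$ converges in law as $x\to\infty$. Thus $\limsup\psi-\liminf\psi\leq Ce^{-\alpha x_0}$ for every large $x_0$, and $\psi$ has a positive limit.
\end{proof}

\section{The dependent case}\label{dep}

\subsection{Fluctuations of the profile}

\begin{lemma}\label{fluct}
For all $n$ and $k$, one has $\EE\|S(k)-s(k/n)\|_{k/n}^2\leq C/n$.
\end{lemma}

\begin{proof}
We first find an integer $T$ such that every solution $\sigma$ of \eqref{ode}, started at time $t$ from a profile of mean $t$, satisfies
\begin{equation}\label{half}
\|\sigma(t+T)-s(t+T)\|_{t+T}\leq\tfrac12\|\sigma(t)-s(t)\|_t .
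\end{equation}
Let $w=\sigma-s$. The quantities $\Gamma_\alpha(\sigma(v))$ and $1+\|w(v)\|_v$ are comparable, so Lemma \ref{drift} gives
\[
\|w(v)\|_v\leq C_1e^{-c(v-t)}\|w(t)\|_t+C_1.
\]
If $\|w(t)\|_t\geq4C_1$, this proves \eqref{half} for all large $T$. Otherwise $\Gamma_\alpha(\sigma(v))$ is bounded by a fixed constant for all $v\geq t$, and \eqref{half} follows for large $T$ from \eqref{forward} and Lemma \ref{harris}.

Now let $t=k/n$ and $\sigma(t)=S(k)$. The map $F_j(S)=f(S_{j-1})-f(S_j)$ is Lipschitz for $\|\cdot\|_t$, and $0\leq F_j(S)\leq L(S_{j-1}-S_j)$. For $m\leq nT$,
\[
S(k+m)=S(k)+\frac1n\sum_{l<m}F(S(k+l))+M(m),
\]
where $M$ is a martingale with $\EE M_j(m)^2\leq n^{-2}\sum_{l<m}\EE F_j(S(k+l))$. By Cauchy--Schwarz and Lemma \ref{drift} with $\beta=3\alpha$,
\[
\EE\|M(m)\|_t^2\leq C\sum_je^{3\alpha|j-t|}\,\EE M_j(m)^2\leq C/n .
\]
The sequence $\sigma(t+m/n)$ satisfies the same recursion, with $M(m)$ replaced by an error of norm at most $C\Gamma_\alpha(S(k))/n$. Also $\Gamma_\alpha^2\leq\Gamma_{3\alpha}$. Gronwall's inequality in $L^2$ now gives
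\[
\EE\|S(k+m)-\sigma(t+m/n)\|_t^2\leq C/n\qquad(m\leq nT).
\]
Let $e(k)^2$ be the expectation in the statement. The last bound shows that $e(k)\leq C/\sqrt n$ for $k\leq nT$. Together with \eqref{half}, it also gives $e(k+nT)\leq\frac12e(k)+C/\sqrt n$ for all $k$.
\end{proof}

\subsection{The effect of one more ball}
The next lemma plays the role of the local central limit theorem. It hides an extra ball in the bulk.

\begin{lemma}\label{oneball}
For every $m\geq n/2$ there is an integer $y$, with $|y-m/n|\leq C$, such that
\[
\dtv\big((S_j(m))_{j\neq y+1},\ (S_j(m+1))_{j\neq y+1}\big)\leq C/\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $t=m/n$. By Lemma \ref{drift}, some $y$ with $|y-t|\leq C$ has $\PP(X(t-\frac12)=y)\geq c$. By \eqref{basic}, $r_y\geq c$ during $[t-\frac12,t]$. Hence $\PP(X(t)=y)$ and $\PP(X(t)=y+1)$ are both at least $6c_0$, for a constant $c_0>0$.

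Let $\ell=\lfloor c_0n\rfloor$. By Lemma \ref{fluct}, outside an event of probability $C/n$, each of the counts $y$ and $y+1$ is held by at least $4c_0n$ boxes after $m-\ell$ balls. Condition on such a state. Each of these counts is then held by at least $2c_0n$ boxes during the next $\ell+1$ steps, whatever happens.

Say that a ball has type $z$ if it lands in a box containing $z$ balls. This has conditional probability $f(S_z)-f(S_{z+1})$, and it changes only $S_{z+1}$. For $z=y$ and $z=y+1$ the probability is bounded below.

Let $\mathbf P$ be the law of the next $\ell+1$ types. Let $\mathbf P_i$ be their law when the $i$-th ball is forced to have type $y$. The density $d\mathbf P_i/d\mathbf P$ is the indicator that the $i$-th type is $y$, divided by its conditional probability given the past. So the variables $d\mathbf P_i/d\mathbf P-1$ are bounded martingale differences, and
\[
\dtv\Big(\mathbf P,\ \frac1{\ell+1}\sum_i\mathbf P_i\Big)\leq C/\sqrt n .
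\]

Under $\mathbf P_i$, delete the forced ball. The remaining $\ell$ types determine $(S_j(m+1))_{j\neq y+1}$. They evolve like those of $\ell$ ordinary balls, except that $S_{y+1}$ is raised by $1/n$ from some step on. This changes only the probabilities of the types $y$ and $y+1$, each by $O(1/n)$. The relative entropy between the two laws is therefore $O(\ell/n^2)$, and Pinsker's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{quant}}
The true jump rates differ from the $r_y$ by about $n^{-1/2}$ in each of $n$ boxes. The point of the proof is that these errors add up in quadrature.

\begin{proof}[Proof of Theorem \ref{quant}]
We may assume that $n$ and $R$ are large. Break ties uniformly, so that a box with $y$ balls receives the next one with probability $f[S_y,S_{y+1}]/n$.

\emph{Step 1: a random clock.} Let $\varepsilon\in(0,1]$, $\ell=\lceil n\varepsilon\rceil$ and $k'=k+\ell$. Let $k'$ balls arrive at i.i.d.\ uniform times in $[0,k'/n]$, independently of their choices. Let $M(u)$ be the number of arrivals by time $u$, and $Y(u)$ the vector of counts. Arrivals have intensity $n\rho(u)$, where
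\[
\rho(u)=\frac{k'-M(u)}{k'-nu}.
\]
For $u\leq\lambda$ and $\tau=\lambda-u$, the variable $k'-M(u)$ is binomial with mean $n\tau+\ell$. Hence $\EE(\rho(u)-1)^2\leq1/(n\varepsilon)$. Also $D=M(u)/n-u$ satisfies
\[
\EE D^4\leq C(1+\tau)^2/n^2,\qquad \EE e^{4\alpha|D|}\leq Ce^{C\tau/n}.
\]
Write $S=S(M(u))$ and $w=S-s(u)$. By Lemma \ref{fluct} and the bound $\|s'(v)\|_v\leq C$,
\begin{equation}\label{wbound}
\EE\|w\|_u^2\leq C\,\EE\big[e^{2\alpha|D|}(n^{-1}+D^2)\big]\leq\frac Cn(1+\tau)e^{C\tau/n}.
\end{equation}

\emph{Step 2: interpolation.} Let $\vartheta(j)=j$ if $|j-\lambda|>R$, and $\vartheta(j)=*$ otherwise. Let $h(x)\in[0,1]$ be a function of $\vartheta(x_1),\dots,\vartheta(x_n)$. Let $\mathbf X=(X_1,\dots,X_n)$ consist of independent copies of the process $X$, and put
\[
H(u,\mathbf y)=\EE[h(\mathbf X(\lambda))\mid \mathbf X(u)=\mathbf y].
\]
Write $\nabla_iH$ for the increment of $H$ when $y_i$ is raised by one. The backward equation for $H$ and Dynkin's formula give
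\begin{equation}\label{duhamel}
\EE h(Y(\lambda))-\EE h(\mathbf X(\lambda))=\int_0^\lambda\EE\sum_{i=1}^n\eta_{Y_i(u)}\nabla_iH(u,Y(u))\,du,
\end{equation}
where $\eta_y=\rho f[S_y,S_{y+1}]-r_y$.

Fix $u$ and $\mathbf y=Y(u)$. Let $Q(y,\cdot)$ be the image of $P_u(y,\cdot)$ under $\vartheta$. For $\mathbf X$ started from $\mathbf y$ at time $u$,
\[
\nabla_iH=\EE[h(\mathbf X(\lambda))\zeta_i],\qquad \zeta_i=\frac{Q(y_i+1,\vartheta(X_i(\lambda)))}{Q(y_i,\vartheta(X_i(\lambda)))}-1 .
\]
The $\zeta_i$ are independent. They are centered, since $Q(y+1,\cdot)$ is absolutely continuous with respect to $Q(y,\cdot)$ by Lemma \ref{harnack}. Define
\[
G_y=\sum_{|j-\lambda|>R}|P_u(y+1,j)-P_u(y,j)|\,\big(1+|j-\lambda|+\tau+|y-u|\big).
\]
The increment of $Q(\cdot,*)$ is minus the sum of the other increments. Lemma \ref{harnack} bounds the likelihood ratio by $C(j-y)_+/(r_y\bar\tau)$ at a point $j\neq *$, and by $C(\lambda+R-y)_+/(r_y\bar\tau)$ at $*$. Together with \eqref{grad}, this yields
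\begin{equation}\label{zeta}
\EE|\zeta_i|\leq2G_{y_i},\qquad\EE\zeta_i^2\leq\frac{CG_{y_i}}{r_{y_i}\bar\tau},\qquad G_y\leq Ce^{-c(R+\tau)}e^{\alpha|y-u|}.
\end{equation}

\emph{Step 3: summing over the boxes.} There are $n(S_y-S_{y+1})$ boxes with count $y$, and
\[
|\eta_y|\leq|\rho-1|\,f[S_y,S_{y+1}]+C\max(S_y,s_y)^{(\omega-2)_+}(|w_y|+|w_{y+1}|).
\]
Call a box with count $y$ \emph{regular} if $S_y\leq2s_y$. For such $y$, \eqref{basic} gives $f[S_y,S_{y+1}]\leq Cr_y$ and $s_y^{1+2(\omega-2)_+}\leq Cr_y$. Hence
\[
(S_y-S_{y+1})\frac{\eta_y^2}{r_y}\leq C\big((\rho-1)^2(S_y-S_{y+1})+w_y^2+w_{y+1}^2\big).
\]
Moreover $\sum_ye^{\alpha|y-u|}(S_y-S_{y+1})\leq C(1+\|w\|_u)$. By the orthogonality of the $\zeta_i$ and \eqref{zeta},
\begin{align*}
\Big|\sum_{i\text{ regular}}\eta_{y_i}\nabla_iH\Big|&\leq\Big(\sum_{i\text{ regular}}\eta_{y_i}^2\,\EE\zeta_i^2\Big)^{1/2}\\
&\leq Ce^{-c(R+\tau)}\sqrt{n/\bar\tau}\,\Big(\|w\|_u+|\rho-1|(1+\|w\|_u)^{1/2}\Big).
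\end{align*}
For the other boxes $S_y\leq2w_y$, and the first bound in \eqref{zeta} suffices:
\[
\Big|\sum_{i\text{ not regular}}\eta_{y_i}\nabla_iH\Big|\leq Ce^{-c(R+\tau)}\,n\|w\|_u\big(\|w\|_u+|\rho-1|\big).
\]
Take expectations, using Cauchy--Schwarz and Step 1. For large $n$, the factor $e^{-c\tau}$ absorbs the growth in \eqref{wbound}. So the integrand of \eqref{duhamel} is at most $C\varepsilon^{-1/2}\bar\tau^{-1/2}e^{-c(R+\tau)}$ in absolute value. For some $c_1>0$, therefore,
\begin{equation}\label{almost}
|\EE h(Y(\lambda))-\EE h(\mathbf X(\lambda))|\leq C\varepsilon^{-1/2}e^{-c_1R}.
\end{equation}

\emph{Step 4: removing the clock.} The variable $M(\lambda)$ has mean $k$ and variance at most $\ell$. Since $R$ is large, for $|m-k|\leq n/2$ the numbers $(N_j)_{|j-\lambda|>R}$ are functions of the coordinates retained in Lemma \ref{oneball}. Their laws after $M(\lambda)$ balls and after $k$ balls are thus at distance at most
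\[
\frac{C\,\EE|M(\lambda)-k|}{\sqrt n}+\PP(|M(\lambda)-k|>n/2)\leq C(\sqrt\varepsilon+n^{-1/2}).
\]
Combine this with \eqref{almost} and take $\varepsilon=e^{-c_1R}$.
\end{proof}

\subsection{Consequences for the order statistics}

\begin{proof}[Proof of Theorem \ref{main}, (a)$\Rightarrow$(c)$\Rightarrow$(b)]
Fix $R$. By Lemma \ref{lower}, with probability tending to one uniformly in $k\geq n$, at least $K$ of the $X_i$ exceed $\lambda+R$. If $\lambda>R+1$, likewise at least $K$ of them are below $\lambda-R$. These events are determined by $(N_j)_{|j-\lambda|>R}$, and on them so are the corresponding order statistics. If $\lambda\leq R+1$, then by Lemmas \ref{lower} and \ref{fluct} the $K$ smallest values vanish in both models, with probability tending to one.

By Theorem \ref{quant}, the upper limit of the supremum in (c) is at most $Ce^{-cR}$. Letting $R\to\infty$ proves (c). The case $K=1$ implies (b).
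\end{proof}

\begin{proof}[Proof of Theorem \ref{three}, (i) and (ii)]
In both cases the rule is stable. Uniformly in $j$ and $k\geq n$,
\[
\PP(Y_{(n)}<j)=(1-s_j(\lambda))^n+o(1)=\exp(-ns_j(\lambda))+o(1).
\]
In (i) one has $ns_{m_n}\geq n^{1/3}$. By Lemma \ref{lower}, $m_n\geq\lambda$ for large $n$, so Lemma \ref{tail} gives $ns_{m_n+2}\leq Cn^{-1/6}$. This proves (i).

In (ii), Lemma \ref{tail} gives $ns_j(\lambda)=n\varphi(j-\lambda)+o(1)$. If $j-\lambda$ stays bounded above, both terms in the statement tend to zero. If $j-\lambda\to\infty$, use $\varphi(x)\sim A_f\gamma^x$.
\end{proof}

\section{Rules that are not stable}\label{crit}

\subsection{Moment bounds}
For any comparison rule, put
\[
x_i=Y_{(n+1-i)}-k/n,\qquad q_i=\PP(I=i)\leq L/n,\qquad\delta_i=\delta(i/n),\qquad\Upsilon_p=\sum_i|x_i|^p.
\]
For even $p\geq0$, Taylor's formula and summation by parts bound the conditional expected increment of $\Upsilon_{p+2}$ over one ball by
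\begin{equation}\label{powerdrift}
-(p+2)\sum_{i<n}\delta_i\,(x_i^{p+1}-x_{i+1}^{p+1})+\frac Cn(\Upsilon_p+n).
\end{equation}

We also use the following fact from \cite{ABKU}. If one ordered integer vector majorizes another, this remains true after adding $1$ at the same rank to both. The state after $n$ balls majorizes the state with one ball in each box. Running both with the same ranks shows that
\begin{equation}\label{major}
\EE\Psi(x(k))\leq\EE\Psi(x(k+n))\quad\text{for every symmetric convex }\Psi .
\end{equation}

\begin{lemma}\label{moments}
\begin{itemize}
\item[(i)] If $n$ is such that $\delta_i>0$ for $0<i<n$, then $\sup_k\EE(Y_{(n)}-Y_{(1)})<\infty$.
\item[(ii)] If $\delta(u)\geq c(u(1-u))^{1+\kappa}$ with $\kappa\geq1$, then $\EE\Upsilon_p\leq Cn^{\kappa p}$ for $p=2,4$ and all $n,k$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), sum \eqref{powerdrift} with $p=0$ over the balls. This shows that the Ces\`aro means in $k$ of $\EE(x_1-x_n)$ are bounded. The range changes by at most $1$ per ball, so \eqref{major} gives a bound for every $k$.

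For (ii), let $y_i=x_i-x_{\lceil n/2\rceil}$ and $\theta_i=(\min(i,n+1-i)/n)^\kappa$. The hypothesis gives $n\delta_i\geq c\sum_{l\leq i}\theta_l$ for $i<\lceil n/2\rceil$, and $n\delta_i\geq c\sum_{l>i}\theta_l$ for the other $i$. Hence
\[
n\sum_{i<n}\delta_i(x_i^{p+1}-x_{i+1}^{p+1})\geq c\sum_i\theta_i\big|x_i^{p+1}-x_{\lceil n/2\rceil}^{p+1}\big|\geq c\sum_i\theta_i|y_i|^{p+1}.
\]
As $\sum x_i=0$, one has $\Upsilon_p\leq2^p\sum|y_i|^p$. Moreover $C|y|^p-c\theta|y|^{p+1}\leq C'\theta^{-p}$, and $\sum\theta_i^{-p}\leq Cn^{\kappa p}$ because $\kappa p\geq2$.

Thus \eqref{powerdrift} is at most $(-\Upsilon_p+Cn^{\kappa p})/n$, and the Ces\`aro means of $\EE\Upsilon_p$ are at most $Cn^{\kappa p}$. Over $n$ balls, $\Upsilon_p^{1/p}$ changes by at most $2n\leq2n^\kappa$. So \eqref{major} again gives the bound for every $k$.
\end{proof}

\subsection{Necessity of the criterion}

\begin{proof}[Proof of Theorem \ref{main}, (b)$\Rightarrow$(a)]
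Assume (b). Only integer values of $\lambda$ are used.

\emph{Step 1: $f(u)\leq u$.} Let $v_n=\max_{1\leq i\leq n}f(i/n)/(i/n)$. We claim that for fixed $n$, $Y_{(n)}/\lambda\to v_n$ in probability as $\lambda\to\infty$. The $i$ fullest boxes contain at least as many balls as have been sent to ranks $I\leq i$, which gives the lower bound. For a nonincreasing nonnegative sequence $z$, summation by parts gives $\sum q_iz_i\leq(v_n/n)\sum z_i$. Hence
\[
\EE\sum_i e^{\theta Y_i}\leq n\exp\big(\lambda v_n(e^\theta-1)\big)\qquad(\theta>0),
\]
and small $\theta$ gives the upper bound.

For a given $\lambda$, the distribution functions of the independent maxima for $n$ and $n+1$ boxes differ by at most $1/n$. So (b) forces $v_n=v_{n+1}$ for all large $n$. Then $v_n$ eventually equals its limit, the maximum of $f(u)/u$ on $[0,1]$. This polynomial is not constant, so it has finitely many maximizers. For a large prime $n$, none of them equals $i/n$ with $0<i<n$. The maximum is therefore attained at $u=1$, and $f(u)\leq u$.

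\emph{Step 2: tightness.} For every large prime $n$, all $\delta_i$ with $0<i<n$ are now positive. Since $Y_{(1)}\leq\lambda\leq Y_{(n)}$, Lemma \ref{moments}(i) shows that $Y_{(n)}-\lambda$ and $Y_{(1)}-\lambda$ are tight as $\lambda$ varies. Now $X_{(1)}\leq X_1\leq X_{(n)}$, and the errors in (b) can be made arbitrarily small. It follows that the family $X(\lambda)-\lambda$ is tight.

\emph{Step 3: a travelling wave.} The equations $V_j'=f(V_{j-1}-V_j)$ and induction on $j$ give $V_j(t+1)\geq V_{j-1}(t)$. So \eqref{defect} is nonnegative. Its sum over $j\leq J$ telescopes, and is at most $V_J(J-x+1)$. This is $O(\sqrt J)$ for bounded $x$, because
\[
\frac d{dt}\mathrm{Var}\,X(t)=1-2\sum_j\delta(s_j(t))\leq1.
\]
Hence \eqref{defect} tends to zero in $L^1_{\mathrm{loc}}(dx)$ along a subsequence of $j$. The $\varphi_j$ are nonincreasing and uniformly Lipschitz, so a further subsequence converges locally uniformly to some $\varphi$. This function solves \eqref{wave}, with the limits at $\pm\infty$ coming from Step 2.

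Given $u\in(0,1)$, let $x$ be the smallest point with $\varphi(x)=u$. Then \eqref{wave} gives $u>f(u)$.

\emph{Step 4: the endpoints.} Let $1+\kappa$ be the larger of the orders of vanishing of $\delta$ at $0$ and at $1$. It remains to exclude $\kappa\geq1$, so suppose this holds. By \eqref{wave},
\[
\tfrac12\big(\varphi(x-\tfrac12)-\varphi(x)\big)\leq\int_{x-1}^x(\varphi(z)-\varphi(x))\,dz=\int_{x-1}^x\delta(\varphi(z))\,dz .
\]

Suppose first that the order $1+\kappa$ occurs at $0$. Then $f(u)\geq cu$, so $\varphi(x-1)\leq C\varphi(x)$, and the right side is at most $C\varphi(x)^{1+\kappa}$. Thus $\varphi^{-\kappa}$ grows by a bounded amount at each half step, and $\varphi(x)\geq cx^{-1/\kappa}$ for large $x$.

Take $x=(Mn)^\kappa$, with $M$ an integer, and let $\lambda=j-x\to\infty$ along the subsequence. Then
\[
\PP(X_{(n)}\geq\lambda+x)\rightarrow1-(1-\varphi(x))^n\geq1-e^{-c/M}.
\]
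On the other hand, $\PP(Y_{(n)}\geq\lambda+x)\leq CM^{-2\kappa}$ by Lemma \ref{moments}(ii). For large fixed $M$ and $n\to\infty$, this contradicts (b).

If the order $1+\kappa$ occurs at $1$, put $\psi=1-\varphi$. The same inequality gives $\psi(x-\frac12)\geq\psi(x)(1-C\psi(x)^\kappa)$. Starting from a point where $\psi$ is small and positive, one obtains $\psi(-x)\geq cx^{-1/\kappa}$ for large $x$. The previous argument, applied to the minima with $\lambda=j+x$, again contradicts (b).
\end{proof}

\subsection{The critical limit law}
The top counts will be compared with Brownian motions interacting through their ranks. The next lemma controls at once the initial condition and the boxes of lower rank. It is a backward construction in the spirit of \cite{Lo}, for a reflection problem of the type in \cite{HR}.

\begin{lemma}\label{compare}
Let $i,N\geq1$, $m>i+N$ and $\eta>0$. Let $B_j,\tilde B_j$, $0\leq j\leq m$, be continuous functions on $[0,T]$ with $B_0=\tilde B_0=0$. Put $g_j=2B_j-B_{j-1}-B_{j+1}$, and define $\tilde g_j$ likewise. Suppose that for $0<j<m$ there are continuous $\xi_j,\tilde\xi_j$, with $|\xi_j-\tilde\xi_j|\leq\eta$, such that:
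\begin{itemize}
\item $\tilde g_j\geq0$, and $\tilde B_j-\tilde\xi_j$ is nondecreasing;
\item $B_j-\xi_j$ is constant on every interval where $g_j>\eta$;
\item if $j\leq i+N$, then $g_j\leq\eta$ somewhere in each of the $N+1$ equal subintervals of $[0,T]$.
\end{itemize}
Let $\Delta=B-\tilde B$. Let $\epsilon_N$ be the probability that a simple random walk started at $i$ avoids $0$ for $N$ steps. Then
\[
\Delta_i(T)\leq3m^2\eta+\frac im\sup_{[0,T]}|\Delta_m|+i^{3/4}\epsilon_N^{1/4}\max_{0<j<m}\frac{|\Delta_j(0)|}{j^{3/4}} .
\]
\end{lemma}

\begin{proof}
Let $(J_l)$ be a simple random walk with $J_0=i$, and let $t_0=T$. At round $l$, stop if $J_l\in\{0,m\}$. Otherwise write $j=J_l$, and let $t_{l+1}$ be the last time in $[0,t_l]$ at which $g_j\leq\eta$, or $0$ if there is none. The first two hypotheses give
\[
\Delta_j(t_l)\leq\Delta_j(t_{l+1})+2\eta.
\]
Stop if $t_{l+1}=0$. If not, then at time $t_{l+1}$
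\[
\Delta_j\leq\tfrac12(\Delta_{j-1}+\Delta_{j+1})+\tfrac12\eta,
\]
and we pass to the next round.

The expected number of rounds is at most $m^2$. So $\Delta_i(T)$ is at most $3m^2\eta$ plus the expected value of $\Delta$ at the final position and time. The final position $J$ has mean $i$, and therefore equals $m$ with probability at most $i/m$.

By the third hypothesis, $t_l\geq T(1-l/(N+1))>0$ for $l\leq N$. The event $\mathcal E$ of stopping at time $0$ thus has probability at most $\epsilon_N$. H\"older's inequality gives $\EE[J^{3/4};\mathcal E]\leq i^{3/4}\epsilon_N^{1/4}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}(iii)]
Fix integers $i,N,T$ and $m>i+N$.

\emph{The allocation.} Consider the last $Tn^{1+2\kappa}$ balls, and let $n^{1+2\kappa}$ balls make one unit of time. Define on $[0,T]$, by linear interpolation,
\[
B_j=n^{-\kappa}(x_1+\dots+x_j),\qquad\xi_j=n^{-\kappa}\sum\big(\mathbf 1\{I\leq j\}-j/n\big),
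\]
where the sum is over the balls of the window placed so far. Then $B_j\geq0$ and $g_j=n^{-\kappa}(x_j-x_{j+1})\geq0$. The process $B_j-\xi_j$ is nondecreasing. It increases only when a ball of rank $I>j$ finds $x_I=x_j$, and during such a step $g_j\leq n^{-\kappa}$.

Since $nf(j/n)\to j$ and $n^{1+\kappa}\delta_j\to aj^{1+\kappa}$, Donsker's theorem shows that $(\xi_j)_{j<m}$ converges in law to
\[
\tilde\xi_j(t)=W_1(t)+\dots+W_j(t)-aj^{1+\kappa}t ,
\]
where the $W_j$ are independent standard Brownian motions.

Put $\Xi=n^{-\kappa}\Upsilon_4^{1/4}$, so that $B_j\leq j^{3/4}\Xi$. By Lemma \ref{moments}(ii), $\EE\,\Xi^4\leq C$ after every ball. By \eqref{powerdrift}, the drift of $\Upsilon_4$ is at most $C(\Upsilon_2+n)/n$ per ball, and these bounds have expected sum at most $CTn^{4\kappa}$ over the window. Optional stopping gives
\begin{equation}\label{supbound}
\PP\Big(\sup_{[0,T]}\Xi>z\Big)\leq C(1+T)z^{-4}.
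\end{equation}

\emph{The Brownian system.} Take $m$ standard Brownian particles with drifts depending on their ranks. Choose the drifts so that those of the top $j$ add up to $-aj^{1+\kappa}$ for $j<m$, and to $0$ for $j=m$. Let $\tilde B_j$ be the sum of the top $j$ positions. We use two facts from Pal and Pitman \cite{PP}.
\begin{itemize}
\item For suitable independent Brownian motions $W_j$ and $j<m$, the process $\tilde B_j-\tilde\xi_j$ is continuous and nondecreasing, and increases only when the spacing $\tilde g_j$ vanishes. Also $\tilde B_m(t)=\tilde B_m(0)+W_1(t)+\dots+W_m(t)$.
\item The spacings have a stationary law, under which the $\tilde g_j$ are independent exponential variables with rates $2aj^{1+\kappa}$.
\end{itemize}
Start from this law, with $\tilde B_m(0)=0$. At all times
\begin{equation}\label{green}
\tilde B_j=\frac jm\tilde B_m+\sum_{l<m}\Big(\min(j,l)-\frac{jl}m\Big)\tilde g_l .
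\end{equation}
The sum lies between $0$ and $j^{3/4}\tilde\Xi$, where $\tilde\Xi=\sum_l l^{1/4}\tilde g_l$ has expectation bounded uniformly in $m$. Also $\sup_{[0,T]}|\tilde B_m|/m$ is of order $\sqrt{T/m}$ in probability.

\emph{Comparison.} Couple the two systems so that
\[
\eta=n^{-\kappa}+\max_{j<m}\sup_{[0,T]}|\xi_j-\tilde\xi_j|
\]
tends to zero in probability as $n\to\infty$. Apply Lemma \ref{compare}, and apply it again with the two systems exchanged. Let $n\to\infty$, $m\to\infty$, $T\to\infty$ and $N\to\infty$, in this order.

Only the third hypothesis of the lemma remains to be checked. If $g_j>\eta$ throughout one of the subintervals, then $B_j$ and $\xi_j$ have the same increment over it. The increment of $\xi_j$ tends to $-\infty$ in probability as $T\to\infty$, while $B_j$ is tight at both endpoints. So the probability of this event tends to zero. By \eqref{green}, the same argument applies to $\tilde B_j$.

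The three error terms of the lemma vanish in probability. The first vanishes as $n\to\infty$. The second vanishes as $m\to\infty$, by \eqref{supbound} and the bound on $\tilde B_m$. The third is at most $i^{3/4}\epsilon_N^{1/4}(\Xi(0)+\tilde\Xi(0))$, and $\epsilon_N\to0$.

The same coupling works for finitely many $i$ at once, and the law of $B_i(T)$ does not depend on $m$, $T$ or $N$. By \eqref{green}, the variables $n^{-\kappa}(x_1+\dots+x_i)$ after $k$ balls therefore converge jointly in law to
\[
\frac1{2a}\sum_{l\geq1}\min(i,l)\frac{E_l}{l^{1+\kappa}}.
\]
Taking differences in $i$ gives the result.
\end{proof}

\section{Examples and applications}

\subsection{An occasional second choice}
The $(1+\beta)$-choice rule of \cite{PTW}, with fixed $0<\beta<1$, has $f(u)=(1-\beta)u+\beta u^2$ and is stable. By Theorem \ref{three}(ii), if $k/(n\ln n)\to\infty$ then
\[
Y_{(n)}=\frac kn+\frac{\ln n}{\ln(1/\gamma)}+O_{\PP}(1).
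\]
The bounded term follows a discrete Gumbel law that oscillates with the fractional part of the centering. Solving the equation for $\gamma$ gives the following rounded values.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}\hline
$\beta$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\ \hline
$\gamma$ & $0.813$ & $0.577$ & $0.285$ & $0.097$\\ \hline
$1/\ln(1/\gamma)$ & $4.83$ & $1.82$ & $0.80$ & $0.43$\\ \hline
\end{tabular}
\end{center}

\subsection{Three choices with errors}
Let each ball go to the emptiest of three boxes, except that with probability $\epsilon$ it goes to the fullest of the three. Then
\[
u-f(u)=u(1-u)(1+u-3\epsilon),
\]
and this one family displays every regime.
\begin{itemize}
\item For $\epsilon=0$, the ensembles are equivalent and the maximum clusters on two values.
\item For $0<\epsilon<1/3$, the function $f$ is not convex but the rule is stable. The ensembles are equivalent, and Theorem \ref{three}(ii) applies with $f'(0)=3\epsilon$.
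\item For $\epsilon\geq1/3$, the equivalence in the sense of Theorem \ref{main} fails.
\end{itemize}
At $\epsilon=1/3$, Theorem \ref{three}(iii) applies with $a=\kappa=1$. The sum $\sum E_l/(2l^2)$ has the law of the squared supremum of the absolute value of a Brownian bridge \cite{BPY}. Hence, if $k/n^3\to\infty$,
\[
\PP\Big(Y_{(n)}-\frac kn\leq xn\Big)\rightarrow\sum_{l\in\mathbb Z}(-1)^le^{-2l^2x},\qquad x>0 .
\]

\end{document}
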